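\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sgn}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{On The Approximation Power Of Convex Nonlinear Regression Under L2 Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Some nonlinear regression models have a square loss that is convex in their parameters. We ask whether such a model can be more accurate than every linear model of the same size, and by how much. For targets of bounded variation, the best error with $d$ parameters is known to be of order $d^{-1/2}$ for linear models and $d^{-1}$ for continuous nonlinear ones. We prove that it is $d^{-3/4}$, up to logarithmic factors, when the loss must be convex for every target in the class. We also find the exponent for every Besov ball $B^s_{1,\infty}$ that is compact in $L^2$. The lower bounds assume nothing about the model except the convexity of its loss.
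\end{abstract}

\section{Introduction}

Linear least squares is easy to train because its objective is convex. Its weakness is that the features are fixed before the target is seen. When the target has jumps at unknown places, a nonlinear model such as a spline with free knots needs far fewer parameters \cite{dhm,dklt}, but its objective is no longer convex.

Gokcesu and Gokcesu \cite{gg} observed that nonlinearity and convexity can coexist. Their transform
\begin{align}
g_{\alpha,Y}(z)=\sign(z)\big(Y\sqrt{\alpha|z|+1}-Y\big)\label{eq:g}
\end{align}
makes $(g_{\alpha,Y}(z)-y)^2$ convex in $z$ whenever $|y|\le Y$. Convexity conditions for link functions in class probability estimation were obtained earlier by Reid and Williamson \cite{rw}. The observation of \cite{gg} rests on demanding convexity only for a prescribed set of targets. It raises the question of what the nonlinearity is worth: given a set of targets, how accurate can a model with $d$ parameters be if its square loss is convex for each of them?

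Approximation theory measures such limits by widths. Kolmogorov widths describe linear models \cite{pinkus}, and manifold widths describe continuous models whose parameters depend continuously on the target \cite{dhm,dklt}. Newer variants impose stability \cite{cdpw}, Lipschitz parametrizations \cite{pw} or constraints on the approximants \cite{dpsw}. None of them restricts the shape of the training objective. Convex programs such as total variation regularization do not settle the question either, because they optimize over all the coefficients of a large linear model.

The closest work on the optimization side gives obstructions. Christof \cite{christof} shows that conic schemes that are more expressive than linear ones have unstable or nonunique fits for some targets, unless they fit every target. Feldman, Guzm\'an and Vempala \cite{fgv} limit the power of convex relaxations through statistical query algorithms. To our knowledge, the best approximation rate under a convex square loss has not been determined for any smoothness class on which the linear and nonlinear rates differ.

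We determine it, up to logarithmic factors, for the standard examples of such classes. In the table below, the middle column is new and the other two are classical \cite{pinkus,dhm,dklt}. The Besov ball consists of functions of $n$ variables, and $a=s/n-1/2>0$.
\begin{center}
\begin{tabular}{l|ccc}
Targets & Linear & Convex loss & Continuous nonlinear\\\hline
Bounded variation on $[0,1]$ & $d^{-1/2}$ & $d^{-3/4}$ & $d^{-1}$\\
Ball of $B^s_{1,\infty}$ & $d^{-a}$ & $d^{-a-\min(a,1/4)}$ & $d^{-a-1/2}$
\end{tabular}
\end{center}
Thus convex nonlinear models gain a power of $d$ over linear models, and lose a power of $d$ to nonconvex ones. After the preliminaries, we construct the model, which uses \eqref{eq:g} in its last layer. We then prove two lower bounds and combine the results.

\section{Preliminaries}

Targets lie in an infinite dimensional real Hilbert space $\mathcal H$, such as $L^2[0,1]$. A model with $d$ parameters is an arbitrary map $G:\R^d\to\mathcal H$. Its loss for the target $y$ is
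\begin{align}
L_y(w)=\|G(w)-y\|^2 .
\end{align}
In regression, $y$ is the regression function and $L_y$ is the population square loss, up to an additive constant.

\begin{definition}
A model is $K$-convex if $L_y$ is convex for every $y\in K$. The convex width of $K\subset\mathcal H$ is
\begin{align*}
c_d(K)=\inf_{G}\ \sup_{y\in K}\ \inf_{w\in\R^d}\|G(w)-y\|,
\end{align*}
where $G$ ranges over the $K$-convex models with $d$ parameters.
\end{definition}

The width is nondecreasing in $K$ and nonincreasing in $d$, and $c_d(\lambda K)=\lambda c_d(K)$ for $\lambda>0$. We write $|\cdot|_p$ for the $\ell_p$ norm of a coordinate vector and $|\cdot|$ for $|\cdot|_2$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except that they may depend on $a$ in statements about the following class.

\begin{definition}
Split an orthonormal basis of $\mathcal H$ into levels, with two vectors in level $0$ and $2^j$ vectors in level $j\ge1$. Let $y_j$ be the vector of coefficients of $y$ in level $j$. For $a>0$, put
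\begin{align*}
K_a=\{y:\ |y_j|_1\le2^{-aj}\text{ for all }j\},\qquad \nu(a)=a+\min(a,1/4).
\end{align*}
Let $\mathcal V\subset L^2[0,1]$ be the set of functions $y:[0,1]\to[-1,1]$ with total variation at most $1$.
\end{definition}

In a sufficiently regular wavelet basis, $K_a$ is the unit ball of $B^s_{1,\infty}([0,1]^n)$ for an equivalent norm, with $a=s/n-1/2$. Each level is a scaled copy of
\begin{align}
B_M=\conv\{\pm e_1,\dots,\pm e_M\},
\end{align}
where $e_1,\dots,e_M$ are orthonormal. We identify their span with $\R^M$.

\begin{proposition}\label{prop:dc}
Let $G$ be $B_M$-convex, $Q=\|G\|^2$ and $z=(\ip{G}{e_i})_{i\le M}$. Then $|z|^2\le Q$, and the functions $Q$ and $Q\pm2z_i$ are convex. Moreover, for every random vector $X$ with finitely many values,
\begin{align}
|\E z(X)-z(\E X)|_\infty\le\tfrac12\big(\E Q(X)-Q(\E X)\big).\label{eq:jensen}
\end{align}
\end{proposition}
\begin{proof}
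The first claim is Bessel's inequality. We have $Q=L_0$ and $Q\pm2z_i=L_{\mp e_i}-1$. Jensen's inequality for the latter functions gives \eqref{eq:jensen}.
\end{proof}

In the terminology of \cite{vz}, $z$ is a delta-convex map into $\ell_\infty^M$ with control function $Q/2$. In particular, $Q$ and $z$ are continuous. A strongly nonlinear $z$ needs a large $Q$, while an accurate fit needs $Q$ to be close to $|z|^2$. The rates come from balancing these two demands.

\section{Convex Nonlinear Model for Sparse Targets}

We first treat one level. The parameters play the role of a random sketch of the target, and the prediction is a smooth version of the debiased lasso \cite{zz,jm}. The debiasing step multiplies the nonlinear part by a matrix with small entries, which makes its curvature cheap to control. Dots denote derivatives along an arbitrary line in parameter space.

\begin{lemma}\label{lem:level}
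Let $2\le d\le M$ and $\ell=\log(2M)$. There are $C^2$ maps $z:\R^d\to\R^M$ and $Q:\R^d\to\R$ such that, with $s=Q-|z|^2$,
\begin{itemize}
\item[(i)] $\ddot Q\ge4|\ddot z|_\infty$ everywhere;
\item[(ii)] $s\ge0$, and $|z|^2/(1+s)$ is bounded on $\R^d$;
\item[(iii)] for every $y\in B_M$ there is $w$ with $|z(w)-y|^2+s(w)\le C\ell^3\sqrt M/d$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $t=M^{-1/2}$. Let $\eta$ be the odd function that vanishes on $[0,t]$ and satisfies $\eta(t+tb)=t(\sinh b-b)$ for $b\ge0$. It is $C^2$ and nondecreasing, and
\begin{align}
t|\eta''|\le1+\eta'.\label{eq:eta}
\end{align}
Fix an absolute constant $C_0$ such that $\phi=C_0t\ell$ satisfies $\eta(\phi)\ge1$. Put $m=\lceil6\phi/t^2\rceil$, which is of order $\ell\sqrt M$.

Let $C_1$ be a large absolute constant. If $d<C_1m\ell$, then $z=0$ and $Q=0$ suffice. Otherwise there is a $d\times M$ matrix $A$ with unit columns such that $R=A^TA-I$ satisfies
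\begin{align}
|R_{ij}|\le\mu:=C\sqrt{\ell/d},\qquad \|A\|^2\le CM/d,\qquad \|R_{SS}\|\le\tfrac12\ \text{ whenever }|S|\le m.\label{eq:rip}
\end{align}
Indeed, independent uniform entries $\pm d^{-1/2}$ have each property with probability at least $3/4$. This follows from Hoeffding's inequality, the operator norm bound for subgaussian matrices \cite{vershynin}, and the restricted isometry theorem \cite{bddw}, respectively. We need the standard consequence
\begin{align}
|v|\le\sqrt2\,|Av|+3|v|_1/\sqrt m,\qquad v\in\R^M.\label{eq:null}
\end{align}
To obtain it, split $v$ into blocks $v_0,v_1,\dots$ of $m$ entries in order of decreasing magnitude. Then use $\sum_{i\ge1}|v_i|\le|v|_1/\sqrt m$ and $|v_0|\le\sqrt2|Av_0|\le\sqrt2|Av|+\sqrt3\sum_{i\ge1}|v_i|$.

\emph{The prediction.} Let $P(b)=\int_0^b\eta$ and
\begin{align}
\Phi(w)=\max_{\theta\in\R^d}\Big\{\ip w\theta-\tfrac12|\theta|^2-\sum_iP\big((A^T\theta)_i\big)\Big\}.
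\end{align}
The maximizer $\theta=\theta(w)$ is the unique solution of
\begin{align}
w=\theta+Au,\qquad r=A^T\theta,\qquad u=\eta(r),
\end{align}
where $\eta$ acts entrywise. We define
\begin{align}
z(w)=u+r=A^Tw-Ru.
\end{align}
Let $D=\operatorname{diag}(\eta'(r_i))$. The map $\theta\mapsto w$ is $C^2$ with Jacobian $I+ADA^T\succeq I$, so $\theta$, $u$ and $z$ are $C^2$ in $w$. Since $\nabla\Phi=\theta$, we have $\ddot\Phi=\ip{\dot\theta}{\dot w}\ge|\dot\theta|^2>0$.

The inequality $P(r_i)\le(|r_i|-t)|u_i|$ gives
\begin{align}
\Phi=\tfrac12|\theta|^2+\sum_i\big(r_iu_i-P(r_i)\big)\ge\tfrac12|\theta|^2+t|u|_1.\label{eq:philow}
\end{align}
In particular, the sublevel sets of $\Phi$ are compact. For $y\in B_M$ we have $\ip{Ay}\theta\le|A^T\theta|_\infty$, so
\begin{align}
\Phi(Ay)\le\max_{b\ge0}\big(b-P(b)\big)\le\phi.\label{eq:phiup}
\end{align}

\emph{Its curvature.} Work on $\Omega=\{\Phi\le2\phi\}$, where $|\theta|^2\le4\phi$ and $|u|_1\le2\phi/t$. The set $S=\{i:|r_i|>t\}$ has fewer than $m$ elements. Otherwise, \eqref{eq:rip} applied to $m$ of them would give $mt^2<\frac32|\theta|^2\le6\phi$.

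Differentiating twice gives $\ddot r=-(I+R)\ddot u$ and $\ddot u_i=\eta'(r_i)\ddot r_i+\eta''(r_i)\dot r_i^2$. Hence $\ddot u=f+h$, where
\begin{align}
f_i=\frac{\eta''(r_i)\dot r_i^2}{1+\eta'(r_i)},\qquad h=-(I+D)^{-1}DR\ddot u .
\end{align}
Both vectors are supported on $S$. By \eqref{eq:eta} and \eqref{eq:rip},
\begin{align}
|f|_1\le\frac1t\sum_{i\in S}\dot r_i^2\le\frac3{2t}\ddot\Phi,\qquad
|h|\le|R_{SS}(f+h)|\le\mu\sqrt m\,|f|_1+\tfrac12|h|.
\end{align}
Thus $|h|_1\le2\mu m|f|_1$. Since $\ddot z=-R\ddot u$, we obtain
\begin{align}
|\ddot z|_\infty\le\gamma\ddot\Phi\ \text{ on }\Omega,\qquad\gamma=\frac{3\mu(1+2\mu m)}{2t}.\label{eq:curv}
\end{align}

\emph{The control function.} Expanding the squares gives $|z|^2-|w|^2=|r|^2-|\theta|^2-\ip u{Ru}$. Therefore
\begin{align}
\big||z|^2-|w|^2\big|\le\sigma:=4\phi\|A\|^2+\mu(2\phi/t)^2\quad\text{on }\Omega.\label{eq:sigma}
\end{align}
Choose a smooth, convex, nondecreasing function $\rho$ that vanishes on $(-\infty,\phi]$ and grows so fast that, outside $\Omega$,
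\begin{align}
\rho(\Phi)\ge2|z|^2,\qquad\rho'(\Phi)\ddot\Phi\ge4|\ddot z|_\infty.\label{eq:rho}
\end{align}
This is possible because $|z|$ and $|\ddot z|_\infty/\ddot\Phi$ are bounded on each sublevel set of $\Phi$, uniformly over directions. Set
\begin{align}
Q=|w|^2+\sigma+4\gamma\Phi+\rho(\Phi).
\end{align}
Properties (i) and (ii) follow from \eqref{eq:curv} and \eqref{eq:sigma} on the compact set $\Omega$, and from \eqref{eq:rho} outside it.

For (iii), take $w=Ay$. By \eqref{eq:phiup}, \eqref{eq:sigma} and $d\le M$,
\begin{align}
s(w)\le2\sigma+4\gamma\phi\le C\big(\phi M/d+\mu\ell^2+\mu^2m\ell\big)\le C\ell^3\sqrt M/d.
\end{align}
Also $A(y-u)=\theta$, while \eqref{eq:philow} gives $|\theta|^2\le2\phi$ and $|y-u|_1\le C\ell$. By \eqref{eq:null},
\begin{align*}
|z-y|^2\le2|r|^2+2|u-y|^2\le C\big(\phi M/d+\ell^2/m\big)\le C\ell\sqrt M/d,
\end{align*}
which proves (iii).
\end{proof}

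The function $Q-2\ip zy$ is now convex for every $y\in B_M$. It is not yet a square loss, because it contains the slack $s$. The transform \eqref{eq:g} lets a single additional output supply the slack of all levels.

\begin{lemma}\label{lem:upper}
For $a>0$, $\nu=\nu(a)$ and $d\ge2$, we have $c_d(K_a)\le Cd^{-\nu}(\log d)^{\nu+2}$.
\end{lemma}
\begin{proof}
We may assume $d\ge6$. Let $q$ be the largest integer with $(q+2)2^q\le d$. Use $2^q$ parameters for a linear model $G_0$ of the levels $j<q$. For each $q\le j\le2q$, apply Lemma~\ref{lem:level} with $M=2^j$ and a separate block of $2^q$ parameters, obtaining $z_j,Q_j,s_j$. We regard $z_j$ as a vector in level $j$. With $b_j=2^{-aj}$, put
\begin{align}
s=2^{-2\nu q}+\sum_{j=q}^{2q}b_j^2s_j,\qquad
G=G_0+\sum_{j=q}^{2q}b_jz_j+g(s)\,e .
\end{align}
Here $g(s)=\sqrt{s+Y^2}-Y$ is \eqref{eq:g} with $\alpha=Y^{-2}$. By (ii), we can choose $Y>0$ so small that
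\begin{align}
2Y(1+|z_j|_1)/\sqrt s\le\tfrac12\label{eq:Y}
\end{align}
for all $j$ and all parameters. We then take $e$ to be a basis vector in a level above $2q$, deep enough that $y_e=\ip ye$ lies in $[-Y,Y]$ for every $y\in K_a$.

We have $g(s)^2=s-2Yg(s)$. Hence, apart from a constant and the convex contribution of $G_0$, the loss $L_y$ equals
\begin{align}
\sum_j\big(b_j^2Q_j-2b_j\ip{z_j}{y_j}\big)-2(Y+y_e)g(s).
\end{align}
By (i) and $|y_j|_1\le b_j$, the second derivative of the sum is at least $\frac12\sum_jb_j^2\ddot Q_j$. Since $g$ is concave on $(0,\infty)$, the second derivative of the last term is at least $-\vartheta\ddot s$, where $\vartheta=2(Y+y_e)g'(s)\in[0,2Y/\sqrt s]$. Moreover,
\begin{align}
\ddot s_j=\ddot Q_j-2|\dot z_j|^2-2\ip{z_j}{\ddot z_j}\le(1+|z_j|_1)\ddot Q_j.
\end{align}
Now \eqref{eq:Y} gives $\ddot L_y\ge0$, so $G$ is $K_a$-convex.

Given $y\in K_a$, fit the low levels exactly and apply (iii) to each $y_j/b_j$. Using $(g(s)-y_e)^2\le2s+2y_e^2$, we get
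\begin{align}
\inf_wL_y(w)\le2\cdot2^{-2\nu q}+Cq^3\sum_{j=q}^{2q}2^{-2aj+j/2-q}+2\sum_{j>2q}2^{-2aj}.
\end{align}
The first sum is geometric, with end terms $2^{-(2a+1/2)q}$ and $2^{-4aq}$. The total is therefore at most $Cq^42^{-2\nu q}$. The claim follows because $cd/\log d\le2^q\le d$.
\end{proof}

\section{Limits of Convex Nonlinear Models}

The error above is dominated by one of two levels, of sizes roughly $d^2$ and $d$. We show that neither can be improved by a power of $d$.

The first bound says that a convex model can fit only $O(d^2)$ orthogonal targets. It is in the spirit of \cite{fgv}, where accuracy of order $1/d$ is shown to suffice for convex optimization. We give a direct proof.

\begin{lemma}\label{lem:square}
If $M\ge200(d+1)^2$, then $c_d(B_M)\ge1/16$.
\end{lemma}
\begin{proof}
Otherwise there are a $B_M$-convex model $G$ and points $w_j$ with $\|G(w_j)-e_j/4\|\le1/16$. In the notation of Proposition~\ref{prop:dc}, we have $z_j(w_j)\ge3/16$, and $Q\le\bar Q:=25/256$ on $W=\conv\{w_j\}$.

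Put $\lambda=1/(d+1)$ and $\beta=1/(\lambda\bar Q)$. Let $X$ have density $p\propto\exp(-\beta Q)$ on $W$, with respect to volume in its affine hull. Let $p_j$ be the density of $X_j=(1-\lambda)X+\lambda w_j$. Since $(1-\lambda)^{-\dim W}\le\exp(1)$ and $Q$ is convex,
\begin{align}
\log\frac{p_j(X_j)}{p(X_j)}\le1+\beta\big(Q(X_j)-Q(X)\big)\le2.\label{eq:density}
\end{align}
The left side has nonnegative expectation, since this expectation is a relative entropy. Hence $\E Q(X)-\E Q(X_j)\le\lambda\bar Q$. The convexity of $Q-2z_j$ now gives
\begin{align}
\E z_j(X_j)-(1-\lambda)\E z_j(X)\ge\lambda\big(z_j(w_j)-\bar Q\big)\ge23\lambda/256.
\end{align}
By \eqref{eq:density} we have $p_j\le9p$, so the left side is at most $4(\E z_j(X)^2)^{1/2}$. Squaring and summing over $j$ yields
\begin{align*}
M(23\lambda/1024)^2\le\E|z(X)|^2\le\bar Q.
\end{align*}
Thus $M<194(d+1)^2$, a contradiction.
\end{proof}

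The second bound is the source of the exponent $1/4$. A model that fits random sparse targets must be correlated with them. Its tangent space at a central point has too small a dimension to supply this correlation. We show that convexity does not let the model bend far enough from that tangent space to supply the rest. The difficulty is that the Hessian of $Q$ can vary arbitrarily from point to point, so it has to be controlled on average.

\begin{lemma}\label{lem:quarter}
If $M\ge Cd$, then $c_d(B_M)\ge c(M\log M)^{-1/4}$.
\end{lemma}
\begin{proof}
For a small absolute constant $\delta>0$, chosen at the end, put
\begin{align}
t=\frac\delta{\sqrt{M\log M}},\qquad k=\frac1{100t},\qquad\kappa=\frac kM,\qquad\tau=kt^2=\frac t{100}.
\end{align}
We take $M$ large enough that $k\ge128$ and $\kappa\le1/8$. The constants $C$ within this proof do not depend on $\delta$. Suppose that a $B_M$-convex model $G$ has worst-case error less than $\sqrt\tau/4$, and let $z,Q$ be as in Proposition~\ref{prop:dc}. It suffices to reach a contradiction.

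\emph{Step 1: random targets.} Let $\xi\in\{0,1\}^M$ have independent entries of mean $\kappa$. When $|\xi|_1\le2k$, we have $t\xi\in B_M$, and we choose $w(\xi)$ with $\|G(w(\xi))-t\xi\|\le\sqrt\tau/4$. Otherwise we put $w(\xi)=w(0)$. Then $Q\le3\tau$ on the convex hull $W$ of all the points $w(\xi)$.

If $|\xi|_1>2k$, then $|\xi|^2=|\xi|_1\le2(|\xi|_1-k)^2/k$, and the last expression has mean at most $2$. Hence $z(w(\xi))-t\xi$ has root mean square norm at most $t(\sqrt k/4+\sqrt2)$. By Cauchy--Schwarz,
\begin{align}
\E\ip{z(w(\xi))}{\xi-\kappa\mathbf 1}\ge tk\big(1-\kappa-\tfrac14-\sqrt{2/k}\big)\ge tk/2.\label{eq:corr}
\end{align}
In particular, $W$ is not a single point.

\emph{Step 2: smoothing.} Restrict the model to the affine hull of $W$, of dimension $n\le d$. By John's theorem \cite{john}, a convex body in $\R^n$ lies between an ellipsoid and its concentric dilate by the factor $n$. We can therefore choose affine coordinates in which $\E w(\xi)=0$ and, for some $b_0$,
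\begin{align}
b_0+[-1,1]^n\subset W\subset b_0+[-n^{3/2},n^{3/2}]^n.
\end{align}
Let $b-b_0$ have independent entries with a fixed smooth density supported in $[-1,1]$, and put
\begin{align}
\tilde z(v)=\E_b\,z\big(\tfrac{v+b}2\big),\qquad\tilde Q(v)=\E_b\,Q\big(\tfrac{v+b}2\big).
\end{align}
These functions are smooth, $\tilde Q\pm2\tilde z_i$ is convex, and $|\tilde z|^2\le\tilde Q\le3\tau$ on $W$. Write $H_v[p]=p^T\nabla^2\tilde Q(v)p$. From $\pm2\nabla^2\tilde z_i\preceq\nabla^2\tilde Q$ we get
\begin{align}
|p^T\nabla^2\tilde z_i(v)p'|\le\tfrac12\sqrt{H_v[p]H_v[p']}.\label{eq:cs}
\end{align}
Moving the derivatives onto the density of $b$ shows that the entries of $\nabla^2\tilde Q$ are at most $C\tau$ in absolute value on $W$. Consequently,
\begin{align}
H_v[p]\le Cd^5\tau\qquad\text{for }v\in W,\ p\in W-W.\label{eq:crude}
\end{align}

\emph{Step 3: partly revealed targets.} Let $V:[0,1]^M\to\frac12W\subset W$ be the function that is affine in each coordinate and equals $w(\xi)/2$ at each vertex $\xi$. Note that $V(\kappa\mathbf 1)=0$.

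Draw $\omega$ uniformly from $[0,1]$. Given $\omega$, draw the coordinates of $x\in[0,1]^M$ independently as follows.
\begin{itemize}
\item With probability $1-\omega$, coordinate $j$ is \emph{idle}, and $x_j=\kappa$.
\item With probability $\omega/2$, it is \emph{binary}, and $x_j$ is Bernoulli with mean $\kappa$.
\item With probability $\omega/2$, it is \emph{smooth}, and $x_j$ is uniform on $[0,2\kappa]$.
\end{itemize}
Finally, given all of this, draw independent Bernoulli variables $\xi_j$ with means $x_j$. Then $\xi$ has the law of Step 1 and is independent of the types. Writing $V$ for $V(x)$, we have $V=\frac12\E[w(\xi)\mid x]$ and $\E V=0$. Define
\begin{align}
\zeta_j=(x_j-\kappa)\,1\{j\text{ is binary}\},\qquad\chi_j=1\{j\text{ is smooth and }|x_j-\kappa|\le\kappa/2\}.
\end{align}
Then $\E[\zeta\mid\xi]=(\xi-\kappa\mathbf 1)/4$, $\E\zeta\zeta^T\preceq\kappa I/4$ and $\E|\zeta|_1\le k/2$.

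For each fixed $x$ and $b$, apply \eqref{eq:jensen} to the mixture of $w(\xi)$, $0$ and $b$ with weights $\frac14,\frac14,\frac12$. This shows that $\tilde z(V)$ is within $3\tau/2$, in $\ell_\infty$, of $\frac14\E[z(w(\xi))\mid x]$ plus a constant vector. Since $\E\zeta=0$, \eqref{eq:corr} gives
\begin{align}
\E\ip{\tilde z(V)}\zeta\ge\frac{tk}{32}-\frac{3\tau k}4\ge\frac{tk}{50}.\label{eq:signal}
\end{align}

\emph{Step 4: average curvature.} For $0<\lambda\le1$, let $u_\lambda(x)=\tilde Q(\lambda V(x))$. Since $V$ is affine in $x_j$,
\begin{align}
\partial_j^2u_\lambda=\lambda^2H_{\lambda V}[\partial_jV]\ge0.
\end{align}
Let $U_j$ denote $u_\lambda$ as a function of its $j$th coordinate, with the other coordinates fixed. Consider the nonnegative Jensen gaps
\begin{align}
\Gamma_j=(1-\kappa)U_j(0)+\kappa U_j(1)-U_j(\kappa),\qquad
\Delta_j=\frac1{2\kappa}\int_0^{2\kappa}U_j(h)\,dh-U_j(\kappa).
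\end{align}
By the product rule, $\frac d{d\omega}\E[u_\lambda\mid\omega]=\frac12\sum_j\E[\Gamma_j+\Delta_j\mid\omega]$. At $\omega=0$ we have $u_\lambda=\tilde Q(0)$, and convexity gives $u_\lambda\le\tilde Q(0)+3\lambda\tau$ everywhere. Integrating over $\omega$,
\begin{align}
\sum_j\E(\Gamma_j+\Delta_j)\le6\lambda\tau.\label{eq:budget}
\end{align}
Taylor's formula gives
\begin{align}
\Delta_j=\int_0^{2\kappa}\frac{(\kappa-|h-\kappa|)^2}{4\kappa}\,U_j''(h)\,dh\ge\frac\kappa{16}\int_{\kappa/2}^{3\kappa/2}U_j''(h)\,dh.
\end{align}
Hence $\E[\chi_j\partial_j^2u_\lambda]\le4\kappa^{-2}\E\Delta_j$, and so $\E\sum_j\chi_jH_{\lambda V}[\partial_jV]\le24\tau/(\kappa^2\lambda)$. We use this for $\lambda\ge M^{-6}$ and use \eqref{eq:crude} for smaller $\lambda$. The result is
\begin{align}
\E\int_0^1\sum_j\chi_jH_{\lambda V}[\partial_jV]\,d\lambda\le\frac{C\tau\log M}{\kappa^2}.\label{eq:side}
\end{align}
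In the radial direction, $\E V=0$ and $2V\in W$ give
\begin{align}
\E\int_0^1H_{\lambda V}[V]\,d\lambda=\E\ip{\nabla\tilde Q(V)}V\le\E\big(\tilde Q(2V)-\tilde Q(V)\big)\le3\tau.\label{eq:radial}
\end{align}

\emph{Step 5: the correlation is small.} Let $J$ be the Jacobian of $\tilde z$ at $0$, let $\Pi$ be the orthogonal projection onto its range, and let $N=I-\Pi$. Since $\Pi$ has rank at most $d$,
\begin{align}
\E\ip{\tilde z(V)}{\Pi\zeta}\le\sqrt{3\tau}\sqrt{\kappa d/4}\le tk\sqrt{d/M}.\label{eq:tangent}
\end{align}
The remaining correlation is $\sum_j\E[f_j\zeta_j]$, where $f_j(x)=\ip{\tilde z(V(x))}{Ne_j}$. Let $F_j$ denote $f_j$ as a function of its $j$th coordinate, and take $U_j,\Gamma_j$ with $\lambda=1$.

Since $|Ne_j|_1\le\sqrt M$, both functions $\frac12\sqrt M\,U_j\pm F_j$ are convex. Thus the distance of $F_j$ from its chord over $[0,1]$ is at most $\frac12\sqrt M$ times the corresponding distance for $U_j$. The latter is a nonnegative concave function on $[0,1]$ with value $\Gamma_j$ at $\kappa$, so it is at most $2\Gamma_j$ at $\kappa/2$ and at $3\kappa/2$. It follows that
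\begin{align}
\Big|\kappa\big(F_j(1)-F_j(0)\big)-\big(F_j(3\kappa/2)-F_j(\kappa/2)\big)\Big|\le2\sqrt M\,\Gamma_j.
\end{align}
Conditioning on $\omega$ and the other coordinates, we also have
\begin{align*}
\E[f_j\zeta_j]&=\kappa(1-\kappa)\,\E\big[\tfrac\omega2\big(F_j(1)-F_j(0)\big)\big],\\
2\kappa\,\E[\chi_j\partial_jf_j]&=\E\big[\tfrac\omega2\big(F_j(3\kappa/2)-F_j(\kappa/2)\big)\big].
\end{align*}
Together with \eqref{eq:budget}, these relations give
\begin{align}
\sum_j\E[f_j\zeta_j]\le2\kappa\,\E\Big|\sum_j\chi_j\partial_jf_j\Big|+6\sqrt M\,\tau.\label{eq:normal}
\end{align}

Put $p_i=\sum_jN_{ij}\chi_j\partial_jV$. Since $NJ=0$,
\begin{align}
\sum_j\chi_j\partial_jf_j=\sum_i\ip{\nabla\tilde z_i(V)-\nabla\tilde z_i(0)}{p_i}
=\int_0^1\sum_iV^T\nabla^2\tilde z_i(\lambda V)\,p_i\,d\lambda.
\end{align}
Since $N$ is a contraction, $\sum_iH[p_i]\le\sum_j\chi_jH[\partial_jV]$ for every positive semidefinite quadratic form $H$. By \eqref{eq:cs} and Cauchy--Schwarz in $i$,
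\begin{align}
\Big|\sum_j\chi_j\partial_jf_j\Big|\le\frac{\sqrt M}2\int_0^1H_{\lambda V}[V]^{1/2}\Big(\sum_j\chi_jH_{\lambda V}[\partial_jV]\Big)^{1/2}d\lambda.
\end{align}
Take expectations and apply Cauchy--Schwarz with \eqref{eq:side} and \eqref{eq:radial}. The right side of \eqref{eq:normal} is then at most $C\tau\sqrt{M\log M}=C\delta\,tk$. Comparing with \eqref{eq:signal} and \eqref{eq:tangent}, we arrive at
\begin{align*}
1/50\le\sqrt{d/M}+C\delta.
\end{align*}
This is false when $\delta$ is small enough and $M/d$ is large enough.
\end{proof}

\section{Optimal Rate for Square Loss}

The construction and the two lower bounds now meet.

\begin{theorem}\label{thm:main}
Let $a>0$ and $\nu=a+\min(a,1/4)$. For all $d\ge2$,
\begin{align}
c\,d^{-\nu}(\log d)^{-1/4}\le c_d(K_a)\le C\,d^{-\nu}(\log d)^{\nu+2}.
\end{align}
For the functions of bounded variation,
\begin{align}
c\,d^{-3/4}(\log d)^{-1/4}\le c_d(\mathcal V)\le C\,d^{-3/4}(\log d)^{11/4}.
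\end{align}
\end{theorem}
\begin{proof}
The upper bound for $K_a$ is Lemma~\ref{lem:upper}. For every $M=2^j$, the class $K_a$ contains a copy of $M^{-a}B_M$. Lemma~\ref{lem:square}, with $M$ of order $d^2$, gives $c_d(K_a)\ge cd^{-2a}$. Lemma~\ref{lem:quarter}, with $M$ of order $d$, gives $c_d(K_a)\ge cd^{-a-1/4}(\log d)^{-1/4}$.

For $\mathcal V$, use the Haar basis, with the constant function in level $0$. A Haar coefficient in level $j$ is at most $\frac122^{-j/2}$ times the variation of $y$ on the corresponding open interval. Hence $\mathcal V\subset\frac32K_{1/2}$, which gives the upper bound. Conversely, $\mathcal V$ is convex and symmetric, and it contains every Haar function rescaled to height $1/4$. It therefore contains a copy of $\frac14M^{-1/2}B_M$ for every $M=2^j$, and Lemma~\ref{lem:quarter} gives the lower bound.
\end{proof}

The model of \cite{gg} is convex for all bounded targets, however irregular they are. Our last result shows that this stronger guarantee removes the entire gain on $\mathcal V$. It applies in particular to $x\mapsto g_{\alpha,1}(w^T\varphi(x))$ for any square integrable features $\varphi$.

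\begin{proposition}
Let $G:\R^d\to L^2[0,1]$ have a convex loss for every measurable $y:[0,1]\to[-1,1]$. Then its worst-case error on $\mathcal V$ is at least $1/(16\sqrt{2d+3})$.
\end{proposition}
\begin{proof}
Split $[0,1]$ into $M=2d+3$ equal intervals $I_j$, and let $e_j=\sqrt M\,1_{I_j}$. Define $z$ and $Q$ as in Proposition~\ref{prop:dc} for the model $\sqrt M\,G$. By assumption, $Q-2\ip z\sigma$ is convex for every $\sigma\in[-1,1]^M$.

If the claim fails, fitting the targets $\frac141_{I_j}\in\mathcal V$ gives points $w_j$ with $|z(w_j)-e_j/4|\le1/16$ and $Q(w_j)\le25/256$. Both $Q$ and $z$ are differentiable at almost every $v$. At such a point, the tangent inequalities for all $\sigma$ give
\begin{align*}
|z(w_j)-z(v)-Dz(v)(w_j-v)|_1\le\tfrac12\big(Q(w_j)-Q(v)-\ip{\nabla Q(v)}{w_j-v}\big).
\end{align*}
Since $\nabla Q$ is locally bounded, we can take $v$ so close to the mean of the $w_j$ that the right side averages to at most $1/16$. Let $T$ be the span of $z(v)$ and the range of $Dz(v)$. The average distance from $e_j$ to $T$ is then at most $1/2$. However, these distances lie in $[0,1]$, and their squares average to at least $1-(d+1)/M>1/2$. This is a contradiction.
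\end{proof}

\begin{remark}
Theorem~\ref{thm:main} determines the power of $d$ but leaves the logarithmic factor open. It concerns the $L^2$ loss against targets in the class. We make no claim that the model of Lemma~\ref{lem:upper} has a convex empirical loss on an arbitrary noisy sample.
\end{remark}

\end{document}
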